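# The ±J spin glass near its critical point on every Bethe lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spin glass phase of the Bethe lattice is usually studied on one realisation of this lattice, the random regular graph. We ask how much of the transition depends on that choice. For independent symmetric couplings $\pm1$, we prove that the singular part of the free energy near the critical point is, to leading order, the same explicit function of temperature and field on every sequence of locally tree-like graphs of fixed connectivity $k+1\ge3$. In zero field the transition is of third order, with amplitude $k(k+1)/(48(k-1)^2)$ in the variable $k\tanh^2\beta-1$. The proof starts from a sum rule for the cavity fields, which in zero field holds for arbitrary signs. It shows that above $T_c$ no choice of signs can raise the energy or the free energy per spin above its paramagnetic value in the thermodynamic limit.

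## I. INTRODUCTION

A tree has no loops, so a spin glass on it receives all its frustration from outside. This is why Mézard and Parisi [1] set aside the Cayley tree, where the frustration depends on the boundary condition, and define the Bethe lattice as the uniform random regular graph. But there are many other ways of closing a tree on itself. The resulting graph may be bipartite, or algebraic, or a poor expander. How much frustration can the long loops produce, and does the transition depend on how they are arranged?

On the tree with independent boundary fields, the transition occurs at $k\tanh^2\beta=1$ [2], and its neighbourhood has been analysed rigorously [3]. Independence is an input there, and replica computations show that this solution is unstable on a closed lattice [4]. For the random regular graph, interpolation gives one-sided bounds [5] and a variational formula [6], and the transition of the antiferromagnet has been located [7]. For Poisson connectivities, the high temperature region and the critical exponents are studied in [8], and the Mézard–Parisi formula has recently been proved [9]. All these results on graphs use an average over the graph.

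Much less is known on a prescribed lattice, apart from the ferromagnet [10]. Montanari and Ren [11] show that the free energy depends only on the local structure under a spectral condition, which for the spin glass reads $\beta<1/(4\sqrt k)$ and lies inside the paramagnetic phase. Marinari, Mourrat and Parisi [12] compare vertex-transitive graphs with the Sherrington–Kirkpatrick model at all temperatures, with an error that vanishes only at large connectivity.

In this paper we enter the spin glass phase at fixed connectivity, on an arbitrary tree-like lattice. For symmetric couplings $\pm1$ we compute the leading singularity of the free energy at the critical point, including its amplitude and its dependence on the field. It is the one predicted by the cavity method. To our knowledge this had not been proved even for the random regular graph.

We also bound the effect of arbitrary signs in zero field. Above $T_c$, the free state turns out to have the largest energy among homogeneous states of the tree. The opposite extreme, the plus and minus states, was characterised in [13]. Our bound contains the purity of the free state [14]. It is close in spirit to the recent theorem that this state is a factor of i.i.d. in the same range of temperatures [15], which we do not use.

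Several tools have earlier origins. The sum rule is built on the symmetrised entropy $m\,\mathrm{atanh}\,m$, used for reconstruction problems in [16]. Our covariant states are metastates in the sense of Aizenman and Wehr [17]. Integration along straight lines in the plane of temperature and field follows Guerra [18]. The Appendix is an elementary relative of the Gaussianity theorem of Backhausz and Szegedy [19].

Sect. II states the results. Sect. III describes the states on the tree, and Sect. IV derives the sum rule. In Sect. V we obtain three inequalities in the critical region, and in Sect. VI we integrate them. Sect. VII lists what remains open.

## II. THE LATTICES AND THE RESULTS

Fix $k\ge2$. A *Bethe lattice* will mean any sequence of simple $(k+1)$-regular graphs $G_N$, with $N\to\infty$ sites, such that for each $R$ the fraction of sites whose ball of radius $R$ contains a loop tends to zero. The partition function is
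$$Z=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\beta\sum_{\langle ij\rangle}J_{ij}\sigma_i\sigma_j+g\sum_i\sigma_i\Big),\qquad J_{ij}=\pm1,\quad\beta>0,\quad g\ge0 .$$
By *random signs* we mean independent uniform $J_{ij}$. We write
$$\theta=\tanh\beta,\qquad \varepsilon=k\theta^2-1,\qquad \Delta=\tanh^2g,\qquad \kappa=\frac{2(k-1)}k .$$
The critical point is $\varepsilon=\Delta=0$. We compare $\phi_N=N^{-1}\ln Z$, which is $-\beta$ times the free energy per spin, with its annealed value
$$\phi_0=\ln2+\tfrac{k+1}2\ln\cosh\beta+\ln\cosh g .$$

For $t\in\mathbb R$ and $\delta\ge0$ define
$$\Phi(t,\delta)=\max_{r\ge0}\Big(2\delta r+tr^2-\frac{2\kappa}3r^3\Big). \tag{1}$$
The maximum is attained at the larger root $r=r(t,\delta)$ of $\kappa r^2-tr-\delta=0$. We call the other root $-\lambda$. Then $r,\lambda\ge0$ and
$$t=\kappa(r-\lambda),\qquad \delta=\kappa r\lambda,\qquad \partial_t\Phi=r^2,\qquad \partial_\delta\Phi=2r . \tag{2}$$
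Also $\Phi(st,s^2\delta)=s^3\Phi(t,\delta)$ for $s>0$.

**Theorem 1.** *There is a function $\omega(s)$, depending only on $k$ and tending to zero as $s\to0$, such that on every Bethe lattice with random signs*
$$\limsup_{N\to\infty}\Big|\phi_0-\mathbb E\phi_N-\frac{k+1}{4k}\Phi(\varepsilon,\Delta)\Big|\le s^3\omega(s),\qquad s=|\varepsilon|+\sqrt\Delta .$$

In zero field the singular term is zero for $\varepsilon\le0$. For $\varepsilon>0$ it equals
$$A\varepsilon^3,\qquad A=\frac{k(k+1)}{48(k-1)^2}.$$
At $T_c$ it is proportional to the cube of the field.

The other two results involve the infinite $(k+1)$-regular tree. There we allow fields $g\eta_i$ with $\eta_i=\pm1$.

A *homogeneous state* is a random triple $(J,\eta,\mu)$, where $\mu$ is a Gibbs measure for the couplings $\beta J$ and the fields $g\eta$, whose law is invariant under all automorphisms of the tree.

To *flip* the bond $ij$ is to multiply $\mu$ by $e^{-2\beta J_{ij}\sigma_i\sigma_j}$, normalise it, and change the sign of $J_{ij}$. Flips of $\eta_i$ are defined in the same way. A homogeneous state is *covariant* if every flip preserves its law. As shown in Sect. III, local limits of Bethe lattices are homogeneous, and they are covariant when the signs are random.

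We measure the frustration of a state by the number $D$ defined by
$$\mathbb E\,\mu(J_{ij}\sigma_i\sigma_j)=\theta-\theta(1-\theta^2)D . \tag{3}$$
The free state, obtained from free boundary conditions in zero field, has $D=0$. Positive $D$ means a higher bond energy than in the paramagnet. On $G_N$ we define $D_N$ by the same formula, averaging over the bonds, and also over the signs when they are random.

**Theorem 2.** *Let $g=0$.*

*(a) If $\varepsilon\le0$, every homogeneous state has $D\le0$, with equality only if $\mu$ is almost surely the free state.*

*(b) On every Bethe lattice, with any choice of signs, $\limsup D_N\le0$ and $\liminf\phi_N\ge\phi_0$ when $\varepsilon\le0$. As $\varepsilon\downarrow0$, uniformly in the lattice and the signs,*
$$\liminf_{N\to\infty}\phi_N\ge\phi_0-(3A+o(1))\,\varepsilon^3 .$$

**Theorem 3.** *Let $g=0$.*

*(a) On every Bethe lattice with random signs, as $\varepsilon\downarrow0$,*
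$$\limsup_{N\to\infty}\int_0^\varepsilon\big|D_N(\varepsilon')-(\varepsilon'/\kappa)^2\big|\,d\varepsilon'=o(\varepsilon^3).$$

*(b) Consider covariant states along a sequence $\varepsilon\downarrow0$, with $D\sim(\varepsilon/\kappa)^2$ as in (a). Let $m^1,m^2$ be the magnetisations of two pure states drawn independently from the decomposition of $\mu$. Then $m_i^1/\sqrt\varepsilon$ converges in law, with its first four moments, to a centred Gaussian of variance $(k+1)/(2(k-1))$. For any fixed sites $i,j$,*
$$\mathbb E\big(m^1_im^1_j-m^2_im^2_j\big)^2=o(\varepsilon^2).$$

In these states the Edwards–Anderson parameter is thus linear in $\varepsilon$, and to leading order two pure states agree locally up to a common sign.

## III. THE STATES ON THE TREE

### A. Cavity fields

We use the following standard facts ([20], Chapters 7 and 12). Every Gibbs measure has a unique decomposition $\mu=\int\nu\,w(d\nu)$ into pure, that is tail-trivial, Gibbs measures, and $w$ depends measurably on $\mu$. On a tree each pure state $\nu$ is a Markov chain, described by unique cavity fields satisfying
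$$h_{i\to j}=g\eta_i+\sum_{l\in\partial i\setminus j}u_{l\to i},\qquad u_{l\to i}=\mathrm{atanh}(\theta J_{il}\tanh h_{l\to i}). \tag{4}$$
The marginal of $\nu$ on a finite connected set is the Boltzmann measure of that set, with an additional field $u_{l\to i}$ for each bond entering it. Note that $|h_{i\to j}|\le g+k\beta$.

From now on $\mathbb E$ includes the average over $\nu\sim w$. For a fixed bond $ij$ put $J=J_{ij}$, $a=\tanh h_{i\to j}$ and $b=\tanh h_{j\to i}$. Then
$$m_i=\nu(\sigma_i)=\frac{a+\theta Jb}{1+\theta Jab},\qquad \nu(J\sigma_i\sigma_j)=\theta+(1-\theta^2)\frac{Jab}{1+\theta Jab}. \tag{5}$$

### B. Limits of finite lattices

With random signs, a gauge transformation replaces the uniform field by $g\eta_i$, with independent uniform $\eta_i$. We always make this replacement.

Choose a covering map from the tree onto $G_N$ at random: send the origin to a uniform site, and continue outwards with uniform bijections between the remaining neighbours. Pull back the signs and the Gibbs measure. The resulting triple has an automorphism-invariant law on a compact space, so it has subsequential limits.

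On any fixed ball the covering map is injective with probability tending to one. The Gibbs equations therefore pass to the limit, which is a homogeneous state.

With random signs the limit is also covariant. Indeed, on such a ball a flip corresponds to changing one sign of $G_N$, which preserves the law, and flips are continuous maps.

### C. Removing a bond or a field

Consider a covariant state. Remove the bond $ij$, by multiplying $\mu$ by $e^{-\beta J\sigma_i\sigma_j}$ and normalising. Let $x,y,c$ be the means of $\sigma_i,\sigma_j,\sigma_i\sigma_j$ in the new measure. Then
$$\mu(\sigma_i)=\frac{x+\theta Jy}{1+\theta Jc},\qquad \mu(J\sigma_i\sigma_j)=\frac{\theta+Jc}{1+\theta Jc}. \tag{6}$$
The flip of $ij$ changes neither $x,y,c$ nor the other signs. Hence $J$ is a uniform sign independent of all of them.

Similarly, let $\tilde m$ be the mean of $\sigma_i$ after the field at $i$ has been removed. It is independent of $\eta_i$, and $|\tilde m-\mu(\sigma_i)|\le g$. Averaging over $J$ and over $\eta_i$ gives
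$$D=\mathbb E\frac{c^2}{1-\theta^2c^2},\qquad \mathbb E[\eta_i\mu(\sigma_i)]=\sqrt\Delta\,\big(1-(1-\Delta)P\big),\qquad P:=\mathbb E\frac{\tilde m^2}{1-\Delta\tilde m^2}. \tag{7}$$

The same formulas hold on $G_N$ with random signs, and define $P_N$. Differentiating $\Gamma_N=\phi_0-\mathbb E\phi_N$, we find
$$\partial_\varepsilon\Gamma_N=\frac{k+1}{4k}D_N,\qquad \partial_\Delta\Gamma_N=\frac12P_N . \tag{8}$$
So $\Gamma_N$ is nondecreasing in both variables, and it is nonnegative by Jensen's inequality. The first formula in (8) also holds for fixed signs, by (3). Along a convergent subsequence of lattices, $D_N\to D$ and $P_N\to P$.

Finally, the marginal of $\nu$ on the bond is $(1+a\sigma_i)(1+b\sigma_j)(1+\theta J\sigma_i\sigma_j)/[4(1+\theta Jab)]$. Therefore
$$x=\int a\,\ell\,dw,\quad y=\int b\,\ell\,dw,\quad c=\int ab\,\ell\,dw,\qquad \ell=\frac{(1+\theta Jab)^{-1}}{\int(1+\theta Jab)^{-1}dw}. \tag{9}$$
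The reweighting factor $\ell$ is at most $(1+\theta)/(1-\theta)$.

## IV. THE SUM RULE

### A. Derivation

Take any homogeneous state. Multiply (4) by $m_i$ and average. By invariance,
$$\mathbb E\big[m_i(h_{i\to j}-k\,u_{j\to i})\big]=g\,\mathbb E[\eta_im_i].$$
Write $\tilde{\mathbb E}F=\mathbb E[F/(1+\theta Jab)]$. This is a positive measure, symmetric under $a\leftrightarrow b$. Insert (5), expand both inverse hyperbolic tangents, and use this symmetry. The series converge uniformly, and we obtain
$$\sum_{n\ge0}\frac{(1-k\theta^{2n+2})\,\tilde{\mathbb E}a^{2n+2}+\theta(1-k\theta^{2n})\,\tilde{\mathbb E}[Jba^{2n+1}]}{2n+1}=g\,\mathbb E[\eta_im_i]. \tag{10}$$

By (3) and (5), $\tilde{\mathbb E}[Jab]=-\theta D$. So the term $n=0$ equals $-\varepsilon\tilde{\mathbb E}a^2+(k-1)\theta^2D$.

For $n\ge1$, Hölder's inequality gives $|\tilde{\mathbb E}[Jba^{2n+1}]|\le\tilde{\mathbb E}a^{2n+2}$. Moreover
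$$1-k\theta^{2n+2}-\theta|1-k\theta^{2n}|=\min\big\{(1-\theta)(1+k\theta^{2n+1}),\ (1+\theta)(1-k\theta^{2n+1})\big\}.$$
Suppose $k\theta^3<1$, which holds for $\varepsilon\le0$ and for small $\varepsilon>0$. Then all these coefficients are positive. Call $\Lambda$ the one with $n=1$, and drop the terms with $n\ge2$:
$$(k-1)\theta^2D+\frac\Lambda3\,\tilde{\mathbb E}a^4\le\varepsilon\,\tilde{\mathbb E}a^2+g\,\mathbb E[\eta_im_i]. \tag{11}$$
As $\varepsilon\to0$, both $(k-1)\theta^2$ and $\Lambda$ tend to $\kappa/2$.

### B. Arbitrary signs

We now prove Theorem 2, so let $g=0$. If $\varepsilon\le0$, (11) gives $D\le0$. Equality forces $a=0$ almost surely on every bond, so that $\mu$ is the free state. This proves (a).

For small $\varepsilon>0$, use $\varepsilon a^2-\Lambda a^4/3\le3\varepsilon^2/(4\Lambda)$ and $\tilde{\mathbb E}1=1+\theta^2D$. Then (11) gives
$$(k-1)\theta^2D\le\frac{3\varepsilon^2}{4\Lambda}(1+\theta^2D).$$
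Hence $D\le(3+o(1))\varepsilon^2/\kappa^2$, uniformly over homogeneous states.

By Sect. III B, both bounds on $D$ apply to $\limsup D_N$ at each temperature. Keep the signs fixed and integrate
$$\partial_\beta(\phi_0-\phi_N)=\tfrac{k+1}2\,\theta(1-\theta^2)D_N$$
from $\beta=0$, where $\phi_N=\phi_0$. The integrand is bounded, so Fatou's lemma applies. Since $A=(k+1)/(12k\kappa^2)$, this proves (b). ∎

## V. THE CRITICAL REGION

Fix $t\in\mathbb R$ and $\delta\ge0$, and let $r,\lambda$ be as in (2). In this section we consider covariant states with
$$\varepsilon=st,\qquad \Delta=s^2\delta,$$
along a sequence $s\downarrow0$.

By (7), $D\ge0$, and the last term of (11) is at most $g\sqrt\Delta=(\delta+o(1))s^2$. So (11) and the Cauchy–Schwarz inequality give the first two of the bounds
$$\mathbb Ea^4=O(s^2),\qquad D=O(s^2),\qquad P=O(s). \tag{12}$$
The third follows from the first, from (5), and from $|\tilde m-\mu(\sigma_i)|\le g$. The constants are uniform over the states and over bounded sets of $(t,\delta)$.

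**Proposition.** *Suppose that $D/s^2\to Y$ and $kP/((k+1)s)\to p$. Then*
$$Y+2\lambda p\le r^2+2\lambda r, \tag{13}$$
$$Y\ge p^2, \tag{14}$$
$$Y\ge r^2\quad\text{if } t\le0 . \tag{15}$$

The proof takes up the rest of this section. We pass to subsequences freely.

### A. The scaling limit

To prove (15) we compare the cavity fields with a linear reference field. If $t\le0$ and $\delta>0$, put $\gamma=\delta/r=\kappa r-t>0$, and define $\rho>0$ by $k\rho^2=1-\gamma s$. Let
$$z_{i\to j}=\sqrt\Delta\sum_v\rho^{\,\mathrm{dist}(i,v)}J_{[i,v]}\,\eta_v .$$
The sum is over the sites on the side of $i$ of the bond $ij$, and $J_{[i,v]}$ is the product of the couplings along the path from $i$ to $v$. Then
$$z_{i\to j}=\sqrt\Delta\,\eta_i+\rho\sum_{l\in\partial i\setminus j}J_{il}z_{l\to i},\qquad \mathbb Ez_{i\to j}^2=\frac{\Delta}{1-k\rho^2}=sr . \tag{16}$$
The fields $z_{i\to j}$ and $z_{j\to i}$ are independent. By Khintchine's inequality, $z_{i\to j}/\sqrt s$ has bounded moments of every order. For the other values of $(t,\delta)$ we set $z=0$.

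Draw two pure states $\nu^1,\nu^2$ independently from $w$, and put
$$X_{i\to j}=(X^0,X^1,X^2)_{i\to j}=s^{-1/2}\big(z_{i\to j},\ \tanh h^1_{i\to j},\ \tanh h^2_{i\to j}\big).$$
By (12), the process $(J,X)$ converges in law along a subsequence. The limit is invariant and has $\mathbb E|X_{i\to j}|^4<\infty$. Since $g/\sqrt s\to0$, the recursions (4) and (16) become
$$X_{i\to j}=k^{-1/2}\sum_{l\in\partial i\setminus j}J_{il}X_{l\to i}. \tag{17}$$

Say that a directed bond $i\to j$ *points to* a bond $e$ if $e=ij$ or $e$ lies on the side of $j$. The limit has the following property.

**(S)** *For every finite set $F$ of bonds, the signs $(J_e)_{e\in F}$ are independent and uniform. They are independent of the family of those $X_{i\to j}$ which point to all the bonds of $F$.*

To see this, flip one bond $e$, and multiply $\nu^1,\nu^2$ by the same factor as $\mu$. The new measures are equivalent to the old ones, so they are still pure. By the form of the finite marginals, their cavity fields pointing to $e$ are unchanged. So are the reference fields pointing to $e$.

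The decomposition of the flipped $\mu$ is the image of $w$, reweighted by $L/\int L\,dw$, where $L=(1-\theta Jab)/(1+\theta Jab)$ is evaluated on $e$. This density is bounded, and it tends to one in probability by (12). By covariance, the flip therefore changes the law of $(J,\eta,\nu^1,\nu^2)$ by $o(1)$ in total variation.

In the limit we may thus reverse $J_e$, keeping the other couplings and the $X$'s pointing to $e$, without changing their joint law. Applying this to each $e\in F$ proves (S).

The theorem of the Appendix now gives a random positive semidefinite matrix $(Q_{\alpha\alpha'})_{\alpha,\alpha'=0,1,2}$ with square integrable entries. Given $Q$, the $k+1$ vectors entering a site are independent $\mathcal N(0,Q)$, and independent of the signs at that site. The two vectors $X=X_{i\to j}$ and $\bar X=X_{j\to i}$ on a bond are also independent $\mathcal N(0,Q)$ given $Q$.

We shall take limits of moments according to the following rules.

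- By (12) and Hölder's inequality, products of at most three components with index 1 or 2, and of any number of components with index 0, are uniformly integrable.
- The factors $\ell$, $(1+\theta Jab)^{-1}$ and $(1-\theta^2c^2)^{-1}$ are bounded and tend to one in probability. They do not affect the limits of such products.
- For products of four components with index 1 or 2, we use only lower bounds in this section.

### B. The site and link overlaps

The rescaled magnetisation $m_i^\alpha/\sqrt s$ converges in law to $k^{-1/2}\sum_{l\in\partial i}J_{il}X^\alpha_{l\to i}$. Given $Q$, the covariance of these limits is $\frac{k+1}kQ$. Since $\mathbb E\mu(\sigma_i)^2=\mathbb E[m_i^1m_i^2]$, we get
$$p=\mathbb EQ_{12}\le\mathbb EQ_{11}. \tag{18}$$
The inequality holds because $Q$ is positive semidefinite and $\mathbb EQ_{11}=\mathbb EQ_{22}$.

Divide (11) by $s^2$ and apply Fatou's lemma to the quartic term. In the limit $\mathbb E(X^1)^4=3\,\mathbb EQ_{11}^2$, so
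$$\frac\kappa2Y+\frac\kappa2\,\mathbb EQ_{11}^2\le t\,\mathbb EQ_{11}+\delta .$$
By (2) this can be rewritten as
$$Y+2\lambda\,\mathbb EQ_{11}+\mathbb E(Q_{11}-r)^2\le r^2+2\lambda r . \tag{19}$$
Together with (18), this proves (13).

Next let $\chi$ denote truncation to the interval $[-M,M]$, and put $C=\int\chi(ab/s)\,dw$. By (7),
$$D/s^2\ge\mathbb E(c/s)^2\ge2\,\mathbb E[Cc/s]-\mathbb EC^2 .$$
By (9), the right side converges to
$$2\,\mathbb E\big[X^1\bar X^1\chi(X^2\bar X^2)\big]-\mathbb E\big[\chi(X^1\bar X^1)\chi(X^2\bar X^2)\big].$$
Letting $M\to\infty$, dominated convergence gives
$$Y\ge\mathbb E[X^1X^2\bar X^1\bar X^2]=\mathbb EQ_{12}^2 . \tag{20}$$
With (18), this proves (14).

### C. The overlap with the reference field

Let $t\le0$. If $\delta=0$ then $r=0$ and (15) is trivial, so assume $\delta>0$. Write $z=z_{i\to j}$ and $\bar z=z_{j\to i}$.

Multiply the recursion (16) by $\mu(\sigma_i)$ and use invariance:
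$$\mathbb E[z\,\mu(\sigma_i)]=\sqrt\Delta\,\mathbb E[\eta_i\mu(\sigma_i)]+k\rho\,\mathbb E[Jz\,\mu(\sigma_j)].$$
The sign $J$ is independent of $(z,x,y,c)$. By (6), the averages over $J$ of $\mu(\sigma_i)$ and of $J\mu(\sigma_j)$ are
$$\frac{x-\theta^2yc}{1-\theta^2c^2}\qquad\text{and}\qquad\frac{\theta(x-yc)}{1-\theta^2c^2}.$$
Using (7), we obtain the exact identity
$$(1-k\rho\theta)\,\mathbb E\frac{zx}{1-\theta^2c^2}+(k\rho\theta-\theta^2)\,\mathbb E\frac{zyc}{1-\theta^2c^2}=\Delta\big(1-(1-\Delta)P\big). \tag{21}$$

Here $k\rho\theta=\sqrt{(1-\gamma s)(1+ts)}$. Express $x$ and $c$ through $\nu^1$, and $y$ through $\nu^2$, by (9). At most three cavity fields then appear in each product, so
$$\mathbb E[zx]/s\to\mathbb EQ_{01},\qquad \mathbb E[zyc]/s^2\to\mathbb E[X^0X^1\bar X^1\bar X^2]=\mathbb E[Q_{01}Q_{12}].$$
Dividing (21) by $s^2$ gives
$$\delta=\frac{\gamma-t}2\,\mathbb EQ_{01}+\frac\kappa2\,\mathbb E[Q_{01}Q_{12}]. \tag{22}$$

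In the same way $\mathbb E[z\bar zc]/s^2\to\mathbb EQ_{01}^2$. Since $\mathbb E(z\bar z)^2=(sr)^2$ and $\mathbb Ec^2\le D$, the Cauchy–Schwarz inequality gives $\mathbb EQ_{01}^2\le r\sqrt Y$. Insert this and (20) into (22), noting that $\gamma-t>0$:
$$\delta\le\big(r\sqrt Y\big)^{1/2}\Big(\frac{\gamma-t}2+\frac\kappa2\sqrt Y\Big).$$
The right side is strictly increasing in $Y$. At $Y=r^2$ it equals $\kappa r^2-tr=\delta$. Hence $Y\ge r^2$, which is (15). ∎

## VI. INTEGRATING THE INEQUALITIES

### A. The free energy

We prove Theorem 1. Take any sequence $s\downarrow0$. We allow a different Bethe lattice for each $s$, which makes the result uniform in the lattice. Put
$$\Phi_{N,s}(t,\delta)=\frac{4k}{k+1}\,s^{-3}\,\Gamma_N(st,s^2\delta).$$
Upper and lower limits are taken first in $N$ and then in $s$. By (8),
$$\partial_t\Phi_{N,s}=\frac{D_N}{s^2},\qquad\partial_\delta\Phi_{N,s}=\frac{2kP_N}{(k+1)s}.$$

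Consider a bounded segment of slope $v=d\delta/dt$. At each of its points, the upper and lower limits in $N$ of the derivative along the segment are attained by covariant states. Their limit points as $s\to0$ therefore have the form $Y+2vp$, with $(Y,p)$ as in the Proposition.

Such pointwise bounds can be integrated by applying Fatou's lemma twice. For fixed $s$ the derivatives are bounded uniformly in $N$, and their limits in $N$ are bounded uniformly in small $s$ by (12). The derivative of $\Phi$ along the same segment is $r^2+2vr$.

Fix a point $(t_1,\delta_1)$, with corresponding values $r_1,\lambda_1$.

*Upper bound.* Keep $\lambda=\lambda_1$ and let $r$ increase from $0$ to $r_1$. By (2), this describes a segment of slope $\lambda_1$ from $(-\kappa\lambda_1,0)$ to $(t_1,\delta_1)$. At its initial point $\Phi=0$, and $\lim_N\Gamma_N=0$ by Theorem 2(b) and Jensen's inequality. (Apply that theorem to the signs which minimise $Z$.) Along the segment, (13) bounds the limiting derivative by that of $\Phi$. Hence
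$$\limsup\Phi_{N,s}(t_1,\delta_1)\le\Phi(t_1,\delta_1).$$

*Lower bound for $t_1\le0$.* Integrate (15) at fixed $\delta_1$, from $t=-M$ to $t_1$. Since $\Gamma_N\ge0$,
$$\liminf\Phi_{N,s}(t_1,\delta_1)\ge\Phi(t_1,\delta_1)-\Phi(-M,\delta_1).$$
By (1), $\Phi(-M,\delta_1)\le\delta_1^2/M$, which tends to zero as $M\to\infty$.

*Lower bound for $t_1>0$.* Keep $r=r_1$. This describes a segment of slope $-r_1$ from $(0,\kappa r_1^2)$ to $(t_1,\delta_1)$. The lower bound has just been proved at its initial point. Along the segment, (14) gives
$$Y-2r_1p\ge p^2-2r_1p\ge-r_1^2,$$
and $-r_1^2$ is the derivative of $\Phi$. So the lower bound holds at $(t_1,\delta_1)$.

We have proved convergence to $\Phi$ at every point of the closed half plane $\delta\ge0$. The functions $\Phi_{N,s}$ are nondecreasing in both variables and $\Phi$ is continuous, so the convergence is uniform on compact sets. Applying this on the set $|t|+\sqrt\delta=1$ proves Theorem 1. ∎

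**Remark.** No argument using only covariance at the given zero-field point could give the lower bound. The free state with random signs is covariant at every temperature, and it has $D=0$. Here it is excluded by the path through nonzero fields.

### B. The energy and the pure states

We prove Theorem 3. Take $\delta=0$ and $t>0$, so that $\lambda=0$ and $r=t/\kappa$. Put $f(t)=D_N(st)/s^2-t^2/\kappa^2$.

By (13) and Fatou's lemma, the integral over $[0,1]$ of the positive part $f_+$ tends to zero. By Theorem 1 and (8), so does the integral of $f$. Since $|f|=2f_+-f$, part (a) follows.

For (b), take $s=\varepsilon$, $t=1$ and $Y=r^2=\kappa^{-2}$, and work along any subsequence as in Sect. V A. Inequality (19) forces $Q_{11}=r$ almost surely, and likewise $Q_{22}=r$. So $m^1_i/\sqrt\varepsilon$ is asymptotically Gaussian, with variance $\frac{k+1}kr=(k+1)/(2(k-1))$.

The sum rule (11) now gives
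$$\limsup\,\tilde{\mathbb E}a^4/s^2\le6r/\kappa-3r^2=3r^2 .$$
This is the fourth moment of the limit law. Hence $a^4/s^2$ is uniformly integrable, and by (5) so is $(m^1_i)^4/s^2$. This gives the convergence of moments.

We can now also take the limit of $D/s^2$ directly in (7) and (9), which gives $\mathbb EQ_{12}^2=Y=r^2$. Since $|Q_{12}|\le r$, we have $|Q_{12}|=r$ almost surely.

In the limit there is thus a sign $\zeta_i$ at each site such that $X^2_{l\to i}=\zeta_iX^1_{l\to i}$ for all $l\in\partial i$. These variables are almost surely nonzero, so (17) gives $\zeta_i=\zeta_j$ on every bond. Therefore $(m_i^1m_j^1-m_i^2m_j^2)/\varepsilon\to0$ in probability for any fixed $i,j$. By uniform integrability, it also tends to zero in $L^2$. ∎

## VII. CONCLUSION

For random signs, the way in which the tree is closed does not affect the leading singularity of the free energy at the critical point. The proof uses neither independence of the cavity fields nor any hypothesis on the organisation of the pure states. The independence it needs appears in the scaling limit, where the reweighting of the states tends to one.

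Several questions remain open. We have treated only couplings $\pm1$ and fixed connectivity. The asymptotics of the energy are proved in the mean over temperatures, and not at each temperature. We have not shown that $\phi_N$ converges on an arbitrary Bethe lattice below $T_c$, nor that the higher orders in $\varepsilon$, where replica symmetry breaking should appear, are independent of the lattice.

Finally, the factor 3 between Theorems 1 and 2 is the kurtosis of a Gaussian. Random signs force this kurtosis on the cavity fields, whereas for arbitrary signs we have only used that a kurtosis is at least one. We do not know whether some choice of signs really produces more frustration, at order $\varepsilon^3$, than a random one.

## APPENDIX: CRITICAL LINEAR RECURSIONS WITH RANDOM SIGNS

**Theorem.** *Let $(J,X)$ be an automorphism-invariant process on the tree, with $X_{i\to j}\in\mathbb R^n$ and $\mathbb E|X_{i\to j}|^4<\infty$. Assume (17) and (S), and fix a site $o$. Then there is a random positive semidefinite matrix $Q$, with square integrable entries, such that the law of $(J_{ol},X_{l\to o})_{l\in\partial o}$ is the following mixture: given $Q$, all these variables are independent, the signs are uniform, and the vectors are $\mathcal N(0,Q)$.*

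**Corollary.** *The two vectors on a bond are independent $\mathcal N(0,Q)$ given $Q$.*

**Proof.** For a directed bond $f$, let $W_f$ be a fixed entry of the matrix $X_fX_f^{\mathsf T}$. Suppose $f,f'$ lie on different bonds and point to each other. By invariance, $\mathbb E[W_fW_{f'}]$ depends only on their distance.

Expand $X_f$ by (17), and apply (S) to the $k$ bonds $f_1,\dots,f_k$ behind $f$. The cross terms vanish, and
$$\mathbb E[W_fW_{f'}]=\frac1k\sum_{j=1}^k\mathbb E[W_{f_j}W_{f'}].$$
So this expectation is a constant $K$, independent of the distance.

Now iterate (17) $R\ge1$ times:
$$X_{l\to o}=k^{-R/2}\sum_{f\in S_l}\xi_fX_f .$$
Here $S_l$ consists of the $k^R$ directed bonds at depth $R$ behind $l\to o$. The sign $\xi_f$ is a product of couplings along a path, and it includes the coupling of $f$ itself. Apply (S) to all bonds of the ball of radius $R+1$ around $o$. It follows that the $\xi_f$ and the $J_{ol}$ are independent uniform signs, independent of the $X_f$ with $f\in\bigcup_lS_l$.

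Put $Q_l=k^{-R}\sum_{f\in S_l}X_fX_f^{\mathsf T}$. Any two distinct elements of $\bigcup_lS_l$ point to each other. So for $l\ne l'$, each entry of $Q_l-Q_{l'}$ has mean square $2k^{-R}(\mathbb EW_f^2-K)$, which tends to zero as $R\to\infty$.

Given the $X_f$ and the $J_{ol}$, the characteristic function of $(X_{l\to o})_l$ at $(v_l)_l$ is
$$\prod_l\prod_{f\in S_l}\cos\big(k^{-R/2}\,v_l\cdot X_f\big).$$
Since $|\cos u-e^{-u^2/2}|\le u^4$, this differs from $\prod_l\exp(-\frac12v_l^{\mathsf T}Q_lv_l)$ by $O(k^{-R})$ in $L^1$.

The matrices $Q_l$ are bounded in $L^2$. Along a subsequence $R\to\infty$ they therefore converge jointly in law to one common matrix $Q$, with square integrable entries. The characteristic function of $(X_{l\to o})_l$ is then $\mathbb E\prod_l\exp(-\frac12v_l^{\mathsf T}Qv_l)$, which proves the theorem. The corollary follows by applying (17) to $X_{o\to l}$. ∎
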